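# Exact Curvature Conditions from Noisy Negative Curvature: Optimal Non-convex Optimization on Bounded Sublevel Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative curvature methods find a point with $\|\nabla f(x)\|\le\epsilon_1$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2$ at a cost that grows like $\epsilon_2^{-7/2}$. They give no guarantee for the exact condition $\nabla^2f(x)\succeq0$. We show that this divergence disappears when a sublevel set of $f$ is bounded, and we determine what replaces it. If the set has radius $R$, then for $0\le\epsilon_2\lesssim\sqrt{\epsilon_1}$ the complexity depends on the two tolerances only through $\gamma=\epsilon_2+\epsilon_1/R$. It is $\widetilde\Theta(\gamma^{-7/2})$ with Hessian-vector products and $\Theta(\gamma^{-3})$ with full Hessians. With stochastic derivatives and $\epsilon_2\le\epsilon_1/R$, it is $\widetilde\Theta(\gamma^{-5})$. In particular, $\widetilde\Theta(\epsilon^{-7/2})$ Hessian-vector queries are necessary and sufficient to compute an *exact* local minimizer of an $\epsilon$-small linear perturbation of $f$. The lower bounds hold for all randomized algorithms, and the sublevel sets of the hard functions stay in a fixed ball as the tolerances go to zero.

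## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where the gradient and Hessian of $f$ are Lipschitz and no convexity is assumed. Even recognizing a local minimizer is NP-hard (Murty and Kabadi, 1987). The usual target is therefore a point with
$$\|\nabla f(x)\|\le\epsilon_1\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2,\tag{2}$$
which we call an *$(\epsilon_1,\epsilon_2)$-point*.

For $\epsilon_2\lesssim\sqrt{\epsilon_1}$, cubic regularization finds such a point with $O(\epsilon_2^{-3})$ Hessians (Nesterov and Polyak, 2006). Matrix-free methods use $\widetilde O(\epsilon_2^{-7/2})$ Hessian-vector products (Agarwal et al., 2017; Carmon et al., 2018). Liu and Yang (2017) kept the two tolerances independent. They observed that the smallest eigenvalue need not be computed more precisely than the current gradient norm, and built their NCG step on this observation. The saving occurs on the way to a stationary point. The final guarantee still allows negative curvature, and all of these bounds are infinite at $\epsilon_2=0$.

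Their observation raises a question: can the tolerance on the gradient also pay for the curvature error in the *final* guarantee? The case $\epsilon_2=0$ has a special meaning. If $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succ0$, then $x$ is a strict local minimizer of $f(\cdot)-\langle a,\cdot\rangle$, where $a=\nabla f(x)$ has norm at most $\epsilon$. Conversely, every local minimizer of such a perturbation is an $(\epsilon,0)$-point. So this case is local minimization with backward error $\epsilon$.

We answer the question with matching upper and lower bounds. Let $L_1,L_2$ be the Lipschitz constants of the gradient and Hessian, let $\Delta$ bound the initial gap, and suppose that $\{f\le f(x_0)+\Delta\}$ lies within distance $R$ of $x_0$. Every coercive function has such an $R$. Put
$$\gamma=\epsilon_2+\epsilon_1/R.$$
For a small absolute constant $c_0>0$, we work in the regime
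$$\Delta\le c_0\min(L_1R^2,L_2R^3),\qquad \gamma\le c_0\min\Big(\frac{\Delta}{R^2},\frac{L_2^2R^2}{L_1}\Big),\qquad \epsilon_2\ge-\frac{\epsilon_1}{2R}.\tag{3}$$
Up to its constant, the first condition only excludes classes that are empty or strongly convex on the ball (Section 6.3). The second says that the tolerances are small. The third allows $\epsilon_2$ to be zero or even negative.

**Theorem 1.** *Assume (3) and $\epsilon_2\le\sqrt{L_2\epsilon_1}$. The worst-case number of queries needed by a randomized algorithm to find an $(\epsilon_1,\epsilon_2)$-point with probability $1/2$ is*

- *(a) $\widetilde\Theta(\Delta L_1^{1/2}L_2^2\gamma^{-7/2})$ for gradients and Hessian-vector products;*
- *(b) $\Theta(\Delta L_2^2\gamma^{-3})$ for gradients and full Hessians;*
- *(c) $\widetilde\Theta(\Delta L_2^2\sigma^2\gamma^{-5})$ for stochastic gradients and Hessians with noise level $\sigma\ge\gamma$, provided that $\epsilon_2\le\epsilon_1/R$.*

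*The upper bounds hold in every dimension, and the tilde hides logarithms of $d$ and the parameters. Each lower bound holds in a dimension polynomial in that bound.*

**Table 1.** Query complexity for fixed $L_1,L_2,\Delta,R,\sigma$, in the ranges of Theorem 1.

| oracle | earlier upper bound | this paper | at $(\epsilon_1,\epsilon_2)=(\epsilon,0)$ |
|---|---|---|---|
| Hessian-vector | $\widetilde O(\epsilon_2^{-7/2})$ (Carmon et al., 2018; Liu and Yang, 2017) | $\widetilde\Theta(\gamma^{-7/2})$ | $\widetilde\Theta(\epsilon^{-7/2})$ |
| full Hessian | $O(\epsilon_2^{-3})$ (Nesterov and Polyak, 2006) | $\Theta(\gamma^{-3})$ | $\Theta(\epsilon^{-3})$ |
| stochastic | $\widetilde O(\epsilon_2^{-5})$ for bounded Hessian noise (Arjevani et al., 2020) | $\widetilde\Theta(\gamma^{-5})$ | $\widetilde\Theta(\epsilon^{-5})$ |

The algorithm is simple: it takes gradient and noisy negative curvature steps on $f$ *minus* a small convex quadratic. Most of the work goes into showing that no algorithm does better. There are three obstacles.

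1. The usual hard functions force $\gamma^{-3}$ orthogonal moves of length $\gamma$. Only $\gamma^{-2}$ such moves fit into a fixed ball, so our function must reuse the available room.
2. The gradient tolerance $\gamma R$ is much larger than the forces, of order $\gamma^2$, near an individual saddle. An algorithm can use this slack to remove a negative eigenvalue without finding its eigenvector. We must make that shortcut as slow as the eigenvector computation.
3. The bound must cover randomized algorithms, because random starting vectors are how negative curvature is found.

Section 2 reviews related work and Section 3 fixes the model. Section 4 gives the algorithm and Section 5 gives the main lower bound. Section 6 treats the other oracles, completes the proof of Theorem 1, and applies it to strict-saddle functions. Section 7 concludes.

## 2. More Related Work

**Upper bounds.** Zhang and Li (2021) obtain the rate $\widetilde O(\epsilon^{-7/4})$ for $(\epsilon,\sqrt\epsilon)$-points using gradients alone. Arjevani et al. (2020) treat stochastic derivatives with independent tolerances, and Chen et al. (2026) treat reusable samples. These results require $\epsilon_2>0$.

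Our step computes curvature only when the gradient is small, as in Yu et al. (2017). Its stochastic version chooses a random sign, as in Allen-Zhu (2018) and Li and Wright (2023). Subtracting a small convex function to make a second-order inequality strict is a classical device in maximum principles (Gilbarg and Trudinger, 2001). We have not seen it used to remove $\epsilon_2$ from a complexity bound.

**Lower bounds.** Carmon et al. (2020, 2021) developed chain constructions for first-order stationarity, including chains with long quadratic paths. Zhou (2026) proved the sharp $\Omega(\epsilon^{-7/4})$ bound for deterministic first-order methods, and Zhang et al. (2026a) extended it to randomized methods.

The closest result to ours is that of Arjevani et al. (2020). They prove lower bounds of $\Omega(\epsilon_2^{-3})$ for exact Hessians and $\Omega(\epsilon_2^{-5})$ for stochastic ones, formally for zero-respecting algorithms. Their chain ends at distance of order $\sqrt{\Delta/\epsilon_2}$. Theorem 1 shows that some such growth is necessary for these bounds to persist as $\epsilon_2\to0$.

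We borrow four ideas:

- negative curvature that is switched on by a preceding coordinate (Arjevani et al., 2020);
- random rotations of functions with flat regions (Woodworth and Srebro, 2016; Carmon et al., 2020);
- oracles that reveal progress with small probability (Arjevani et al., 2020, 2023);
- hiding a quadratic among rotated copies of itself (Chewi et al., 2023; Zhang et al., 2026b).

The mechanisms that address obstacles 1 and 2 are developed here, and all lower-bound lemmas are proved below.

## 3. Preliminaries and Warm-up

We translate the initial point to $x_0=0$. Matrix and tensor norms are operator norms unless indicated otherwise. The letter $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** *The gradient of $f$ is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2.** *If $f(x)\le f(0)+\Delta$, then $\|x\|\le R$.*

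Assumption 1 is the setting of Liu and Yang (2017). We use three oracles.

- A *Hessian-vector query* $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$.
- A *Hessian query* $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$.
- A *stochastic query* $x$ uses fresh randomness to return unbiased estimates $\hat g$ and $\hat H=\hat H^\top$ of the gradient and Hessian. They satisfy $\mathbb E\|\hat g-\nabla f(x)\|^2\le\sigma^2R^2$ and $\mathbb E\|\hat H-\nabla^2f(x)\|^2\le\sigma^2$.

Algorithms know the parameters and may query anywhere. We need two known results.

**Lemma 1** (Kuczyński and Woźniakowski, 1992; Royer and Wright, 2018). *Let $H$ be symmetric with $\|H\|\le L$, and let $0<\varepsilon\le L$. Randomized Lanczos uses $O(\sqrt{L/\varepsilon}\log(2d/\delta))$ products with $H$ and returns a unit vector $v$ such that $v^\top Hv\le\lambda_{\min}(H)+\varepsilon$ with probability at least $1-\delta$.*

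**Proposition 1** (Nesterov and Polyak, 2006; Carmon et al., 2018). *Under Assumption 1, let $0<\lambda\le\min(L_1,(\Delta L_2^2)^{1/3})$. A $(\lambda^2/L_2,\lambda)$-point can be found with $O(\Delta L_2^2\lambda^{-3})$ Hessian queries. It can also be found, with high probability, with $\widetilde O(\Delta L_1^{1/2}L_2^2\lambda^{-7/2})$ Hessian-vector queries.*

If $\epsilon_1/R<\epsilon_2\le\sqrt{L_2\epsilon_1}$, then $\gamma<2\epsilon_2$, and Proposition 1 with $\lambda=\epsilon_2$ gives the upper bounds of Theorem 1. For the remaining upper bounds, assume
$$\epsilon_1R\le\Delta,\qquad-\epsilon_1/R<\epsilon_2\le\epsilon_1/R.\tag{4}$$
Define
$$\mu=\tfrac12(\epsilon_1/R-\epsilon_2),\qquad h(x)=f(x)-\tfrac\mu2\|x\|^2.$$
The function $h$ may be unbounded below, but a descending path cannot leave the ball.

**Lemma 2.** *Under Assumptions 1 and 2 and condition (4), every continuous path from $0$ on which $h\le h(0)+\Delta/4$ stays in the ball $\|x\|\le R$. On this ball, $h\ge h(0)-3\Delta/2$ and*
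$$\|\nabla f\|\le\|\nabla h\|+\epsilon_1-\frac{\gamma R}2,\qquad\lambda_{\min}(\nabla^2f)=\lambda_{\min}(\nabla^2h)+\frac\gamma2-\epsilon_2.\tag{5}$$

*Proof.* By (4), $0\le\mu R^2\le\Delta$. A path that leaves the ball contains a point with $R^2<\|x\|^2\le3R^2/2$. At that point $f(x)\le f(0)+\Delta/4+3\Delta/4$, contradicting Assumption 2. On the ball, $h\ge\inf f-\Delta/2$. Finally, (5) follows from $\mu=\epsilon_1/R-\gamma/2=\gamma/2-\epsilon_2$. ∎

## 4. The Shifted NCG Step and the NCG-C Algorithm

The letter C refers to the concave shift. Set
$$K_1=\Big\lceil\frac{128\Delta L_1}{\gamma^2R^2}\Big\rceil,\qquad K_2=\Big\lceil\frac{640\Delta L_2^2}{\gamma^3}\Big\rceil,\qquad\alpha=\frac{\gamma}{4L_2}.$$

**Algorithm 1: NCG-C$(\epsilon_1,\epsilon_2,\delta)$.** Start at $x=0$ and repeat:

1. Let $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $u=g-\mu x$. The matrix $H$ is accessed only through products.
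2. *Gradient step.* If $\|u\|>\gamma R/4$, set $x\leftarrow x-u/L_1$ and go to line 1.
3. Apply Lemma 1 to $H$ with accuracy $\gamma/8$ and failure probability $\delta/K_2$, obtaining $v$.
4. If $v^\top Hv>\mu-\gamma/4$, return $x$.
5. *Curvature step.* Choose the sign of $v$ so that $u^\top v\le0$, and set $x\leftarrow x+\alpha v$.

**Theorem 2.** *Under Assumptions 1 and 2 and condition (4), NCG-C stops after fewer than $K_1$ gradient steps and fewer than $K_2$ curvature steps. With probability at least $1-\delta$, its output satisfies*
$$\|\nabla f(x)\|<\epsilon_1,\qquad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2+\gamma/16.$$
*It uses $O(K_2\sqrt{L_1/\gamma}\log(2dK_2/\delta))$ Hessian-vector products.*

**Remark:** For $\epsilon_2=0$, eigenvalues are computed only to accuracy $\epsilon_1/(8R)$, yet the returned Hessian is positive definite. Noise proportional to the first power of the gradient scale, the choice made in NCG-A1 of Liu and Yang (2017), therefore suffices for the exact curvature condition. Line 5 may follow a direction along which $f$ has small *positive* curvature.

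The proof uses the following descent lemma. We allow inexact derivatives for later use.

**Lemma 3.** *Suppose that $\|g-\nabla f(x)\|\le\gamma R/16$ and $\|H-\nabla^2f(x)\|\le\gamma/16$. Let $u=g-\mu x$ and $\tau\in[0,1]$.*

*(i) If $\|u\|>\gamma R/4$, then $h(x-\tau u/L_1)\le h(x)-\tau\gamma^2R^2/(64L_1)$.*

*(ii) If $\|v\|=1$ and $v^\top Hv\le\mu-\gamma/4$, then*
$$h(x+\tau\alpha v)\le h(x)+\tau\alpha\nabla h(x)^\top v-\tau^2\gamma^3/(320L_2^2).$$

*Proof of Theorem 2.* Here $u=\nabla h(x)$, so the linear term in Lemma 3(ii) is nonpositive. Thus $h\le h(0)$ along the polygonal path through the iterates. By Lemma 2, the path stays in the ball and $h$ decreases by less than $2\Delta$ in total. Lemma 3 now gives both step counts.

There are at most $K_2$ calls to Lanczos, so all succeed with probability at least $1-\delta$. At termination, even with the errors permitted in Lemma 3,
$$\|\nabla h(x)\|\le\frac{5\gamma R}{16},\qquad\lambda_{\min}(\nabla^2h(x))\ge-\frac\gamma4-\frac\gamma8-\frac\gamma{16}=-\frac{7\gamma}{16}.$$
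Apply (5) for the guarantee and Lemma 1 for the number of products. ∎

## 5. A Matching Lower Bound inside a Fixed Ball

**Theorem 3.** *Assume (3). There are an integer $T=\Omega(\Delta L_1^{1/2}L_2^2\gamma^{-7/2})$ and a dimension $d$ polynomial in $T$ with the following property. For every randomized algorithm making fewer than $T$ Hessian-vector queries, there is a function satisfying Assumptions 1 and 2 on which the algorithm returns an $(\epsilon_1,\epsilon_2)$-point with probability at most $1/8$.*

**Remark:** The bound allows arbitrary reuse of earlier products and arbitrary adaptation of the eigenvalue accuracy. It also applies to methods that use gradients only.

### 5.1 The hard function

Fix even $C^\infty$ functions $\Psi,\Phi,W$, nondecreasing on $[0,\infty)$, such that:

- $\Psi=0$ on $[0,1]$, $\Psi$ is convex on $[-2,2]$, $\Psi(2)=1$, and $\Psi$ is constant on $[3,\infty)$;
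- $\Phi(t)=3t^2$ on $[0,2]$, and $\Phi$ is constant on $[3,\infty)$;
- $W=0$ on $[0,2]$, and $W'(t)=t$ on $[3,\infty)$.

Let $\psi(t)=(|t|-\frac12)_+^4$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$.

Take integers $M,I\ge1$, $n\ge2$ and $D\ge4MIn$, and put $r=I^{-1/2}$. The variable is
$$x=(y,z)=(y,z_1,\dots,z_{3n}),\qquad y,z_j\in\mathbb R^D.$$
A *stage* is a pair $(m,i)$ with $1\le m\le M$ and $1\le i\le2I$. Stages are ordered lexicographically. Assign distinct *columns* $k=k(m,i,l)\in\{1,\dots,D\}$ to the triples with $1\le l\le n$. Define $b^{m,i},c^{m,i}\in\mathbb R^n$ by
$$b_l^{m,i}=\frac1{r\sqrt n}\sum_{j=1}^nz_{j,k},\qquad c_l^{m,i}=\frac1{r\sqrt n}\sum_{j=2n+1}^{3n}z_{j,k}.$$
These entries and $y_1,\dots,y_{M+1}$ are called *ports*. The linear functionals $y_m$, $rb_l^{m,i}$ and $rc_l^{m,i}$ are orthonormal.

The *output* of a stage is $o^{m,i}=\Psi(\|c^{m,i}\|)+\Psi(b_n^{m,i})$, and we set $o^{m,0}=1$. Define
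$$B_m=r^2\sum_{i=1}^{2I}\Big[o^{m,i-1}\Phi(b_1^{m,i})+\sum_{l=2}^n\Psi(b_{l-1}^{m,i})\Phi(b_l^{m,i})\Big],\qquad S_m=r^2\sum_{i=I+1}^{2I}o^{m,i},$$
$$P=\Phi(y_1)+\sum_{m=1}^M\Psi(y_m)\big[B_m+S_m\Phi(y_{m+1})\big],$$
$$Z=r^2\sum_{m,i}W(\|c^{m,i}\|),\qquad Q=n^2\sum_{j=1}^{3n-1}\|z_{j+1}-z_j\|^2,$$
$$p=\sum_{m=1}^{M+1}\psi(y_m),\qquad E=\frac{p^2}2-\sum_{m=1}^{M+1}a_m\psi(y_m),\qquad a_m=30+\frac mM.$$
Let $\kappa_1,\rho,\kappa_2,\kappa_3\ge1$ be the absolute constants fixed in Appendix C, and put $\eta=1/(\kappa_3M)$. The hard function is
$$F(x)=\chi\Big(\frac{\|x\|}\rho\Big)N(x)+\eta\Big(\frac{\|x\|^2}2+\kappa_1Q\Big)+\kappa_2W\Big(\frac{\|x\|}\rho\Big),\qquad N=E+\eta(\kappa_1Z-P).\tag{6}$$

The term $E$ allows one large coordinate $y_m$, which we think of as a token. While the token is at $m$, negative curvature remains until all stages $(m,i)$ have switched on. The last $I$ of them then push the token to $m+1$, which is lower by order $1/M$. The stages of level $m$ lose their reward and return to zero. This is how room in the ball is reused.

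A stage can switch on in two ways. One is to reach a port $c_l$, which requires crossing $n$ links of the quadratic $Q$. The other is to make $b_1,\dots,b_n$ large in turn, since removing the negative curvature at $b_l$ in this way creates it at $b_{l+1}$. Both take order $n$ queries.

**Lemma 4.** *There are absolute constants $C_*,R_*\ge1$ such that $F(0)=0$, $F\ge-C_*$, the set $\{F\le C_*\}$ lies in the ball of radius $R_*$, and*
$$\|\nabla^2F\|\le C_*(1+\eta n^2),\qquad\|\nabla^3F\|\le C_*(1+\eta\sqrt I).$$

**Lemma 5.** *Every $(\eta/4,\eta/2)$-point of $F$ satisfies $\|x\|<2\rho$ and $|y_{M+1}|\ge2$.*

### 5.2 Hiding the ports

For a set $\mathcal K$ of ports, let $F[\mathcal K]$ be the function obtained from (6) by replacing all other ports by zero in $N$. A port is *quiet* at $x$ if its absolute value is less than $1/(2\sqrt n)$. The point $x$ is *$\mathcal K$-confined* if $\|x\|>5\rho$ or every port outside $\mathcal K$ is quiet.

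For $s=(m-1)I+i$ with $1\le m\le M$ and $1\le i\le I$, define two kinds of sets:

- $\mathcal K_s$ consists of $y_1,\dots,y_m$ and all ports of the stages up to and including $(m,i)$.
- For $1\le t\le n$, $\mathcal K_{s,t}$ is $\mathcal K_s$ without the entries of $c^{m,i}$ and without the ports $b_l^{m,i}$ with $l>t$.

Let $\mathcal K_0$ be empty and let $\mathcal K_{MI+1}$ contain all ports. Note that $y_{M+1}\notin\mathcal K_{MI}$.

**Lemma 6.** *(i) If $0\le s\le MI$ and $x$ is $\mathcal K_s$-confined, then $F=F[\mathcal K_{s+1}]$ near $x$.*

*(ii) If $t<n$ and $x$ is $\mathcal K_{s,t}$-confined, then $F=F[\mathcal K_{s,t+1}]$ near $x$.*

The quadratic $Q$ has no flat region, so it needs a separate argument.

**Lemma 7.** *Let $V_1,\dots,V_J$ be independent Haar matrices in $O(D)$. Let $\omega$ be independent of them and uniform on the unit sphere of a fixed subspace of dimension at least $D/2$. A procedure requests products of the form $V_ju$ or $V_j^\top u$, fewer than $\Lambda\le D/2$ in total for each $j$.*

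*It first makes arbitrary adaptive requests without seeing $\omega$. It then receives $\omega$ and makes $t$ rounds of requests, each round being chosen before any of its answers is seen. Finally it outputs $w$ with $\|w\|\le1$. For every $t<j\le J$,*
$$\mathbb E\langle w,V_j\cdots V_1\omega\rangle^2\le4J\Lambda/D.$$

*Proof of Theorem 3.*

**Scaling.** For a small absolute constant $c_1$, take
$$M=\Big\lfloor\frac{\Delta}{8C_*\kappa_3\gamma R^2}\Big\rfloor,\qquad I=\Big\lfloor\frac{c_1L_2^2R^2}{\gamma^2}\Big\rfloor,\qquad n=\Big\lfloor c_1\sqrt{L_1/\gamma}\Big\rfloor,\qquad f(x)=\frac\Delta{C_*}F\Big(\frac{R_*x}R\Big).\tag{7}$$
If $c_0$ is small enough relative to $c_1$, then (3) gives $M,I\ge1$ and $n\ge2$. Hence
$$8C_*\gamma R^2/\Delta\le\eta\le16C_*\gamma R^2/\Delta,\qquad MI=\Theta(\Delta L_2^2\gamma^{-3}).$$
By Lemma 4, $f$ has gap at most $\Delta$ and satisfies Assumption 2. For small $c_1$ and $c_0$,
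$$\|\nabla^2f\|\le C(\Delta/R^2+\gamma n^2)\le L_1,\qquad\|\nabla^3f\|\le C(\Delta/R^3+\gamma\sqrt I/R)\le L_2.$$
Condition (3) also gives $\epsilon_1\le2\gamma R$ and $\epsilon_2\le\gamma$. So every $(\epsilon_1,\epsilon_2)$-point of $f$ rescales to an $(\eta/4,\eta/2)$-point of $F$. These properties survive rotations, so it suffices to consider rotations of $F$.

**The random instance.** Let $U_0,\dots,U_{3n}$ be independent Haar matrices. The algorithm is given
$$F(U_0^\top y,U_1^\top z_1,\dots,U_{3n}^\top z_{3n}).$$
From now on, ports and truncations refer to these rotated coordinates. Put $V_j=U_{j+1}U_j^\top$ for $1\le j<3n$. Then $U_0,U_n,V_1,\dots,V_{3n-1}$ are independent Haar matrices.

The quadratic becomes $n^2\sum_j\|z_{j+1}-V_jz_j\|^2$. Its contribution to one answer needs four products with each $V_j$ or its transpose, all determined by the query. The radial terms do not depend on the rotations.

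**A surrogate run.** Fix the algorithm's random seed, treat its output as one more query, and let $T=MI(n-1)$. Label the queries lexicographically by $(s,t)$, where $1\le s\le MI$ and $1\le t<n$. In the surrogate run, query $(s,t)$ is answered using $F[\mathcal K_{s,t+1}]$. All earlier answers then involve only ports in $\mathcal K_{s,t}$.

Suppose that every surrogate query $(s,t)$ is $\mathcal K_{s,t}$-confined. By Lemma 6(ii) and induction, the real and surrogate runs coincide. The output is then $\mathcal K_{MI}$-confined, so by Lemma 5 it is not a solution. It remains to show that this event has probability at least $7/8$.

Fix a surrogate query $x$ with label $(s,t)$ and a port outside $\mathcal K_{s,t}$. This port is either $\langle U_0e_m,y\rangle$, or $\sqrt{I/n}$ times a sum of $n$ terms $\langle U_je_k,z_j\rangle$. We bound the second moment of each inner product multiplied by the indicator of $\|x\|\le5\rho$.

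*Case A: the port is a $y$-port, or its column carries no port of $\mathcal K_{s,t}$.* The query is determined by all the $V_j$ and by those columns of $U_0,U_n$ that carry ports of $\mathcal K_{s,t}$. Given these, the relevant vector $U_0e_m$ or $U_je_k$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. The second moment is at most $50\rho^2/D$.

*Case B: the port is $c_l^{m,i}$ in the current stage, with $l\le t$.* Let $k$ be its column. Condition on $U_0$, on $V_1,\dots,V_{n-1}$, and on the other assigned columns of $U_n$. Apply Lemma 7 to the $2n$ matrices $V_n,\dots,V_{3n-1}$ and to $\omega=U_ne_k$.

In its first phase, the procedure computes $U_je_{k'}$ for every $j$ and every assigned $k'\ne k$. It then simulates the queries preceding $(s,1)$, whose answers do not involve $\omega$. Once it receives $\omega$, it knows $U_je_k$ for all $j\le n$. Each of the next $t-1$ answers takes one round, because none involves $c^{m,i}$.

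We may take $\Lambda=2MIn+4T+1$ and $D\ge2\Lambda$. For $j>2n$, the product $U_je_k=V_{j-1}\cdots V_n\omega$ has more than $t-1$ matrix factors. Lemma 7 bounds the second moment by $25\rho^2\cdot8n\Lambda/D$.

There are at most $T$ queries and $M+1+4MIn$ ports. Cauchy–Schwarz, Markov's inequality and a union bound show that confinement fails with probability at most $\mathrm{poly}(M,I,n)/D$. A polynomially large $D$ makes this at most $1/8$. Averaging over the seed and then fixing a rotation proves the theorem. ∎

## 6. Extensions and Discussions

### 6.1 A variant of NCG-C with inexact Hessian

**Corollary 1.** *Theorem 2 remains true if line 1 uses any symmetric $H$ with $\|H-\nabla^2f(x)\|\le\gamma/16$.*

The proof of Theorem 2 already allows this error.

**Remark:** Liu and Yang (2017) require Hessian error at most $\epsilon_2/12$, which vanishes at $\epsilon_2=0$. Under Assumption 2, an error of $\epsilon_1/(16R)$ still yields a positive definite true Hessian.

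### 6.2 A stochastic variant of NCG-C

Make three changes to Algorithm 1. Estimate $g$ and $H$ from samples, choose the sign in line 5 by a fair coin, and stop after at most $K_1+K_2$ iterations.

**Theorem 4.** *Under Assumptions 1 and 2, assume (3) and $\epsilon_2\le\epsilon_1/R$. The stochastic variant uses $\widetilde O(\Delta L_2^2\gamma^{-3}(1+\sigma^2/\gamma^2))$ stochastic queries. Its output satisfies the two inequalities of Theorem 2 with probability at least $1-2\delta-\exp(-\Delta/(640\gamma R^2))$.*

*Proof.* An average of $k$ samples has mean squared gradient error at most $\sigma^2R^2/k$. Its mean squared Hessian error is at most $C\sigma^2\log(2d)/k$, by symmetrization and the matrix Khintchine inequality (Tropp, 2016), which states that
$$\mathbb E\Big\|\sum_i\pm X_i\Big\|^2\le C\log(2d)\Big\|\sum_iX_i^2\Big\|$$
for fixed symmetric matrices and independent signs.

Take $O(\log(2(K_1+K_2)/\delta))$ independent averages, each with $k=O((1+\sigma^2/\gamma^2)\log(2d))$. For each derivative, select the average whose median distance to the others is smallest. With probability at least $1-\delta$, all selected estimates meet the accuracy requirements of Lemma 3.

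Let $\zeta_j=\alpha\nabla h(x)^\top v$ at the $j$-th curvature step. Set $\zeta_j=0$ if this step does not occur or if $\|\nabla h(x)\|>\gamma R/2$. The latter is impossible when the estimates are accurate. The $\zeta_j$ are martingale differences bounded by $\gamma^2R/(8L_2)$.

Condition (3) gives $K_2\le1280\Delta L_2^2/\gamma^3$. By the maximal Azuma–Hoeffding inequality,
$$\Pr\Big[\max_{k\le K_2}\sum_{j\le k}\zeta_j>\frac\Delta4\Big]\le\exp\Big(-\frac{2\Delta^2L_2^2}{K_2\gamma^4R^2}\Big)\le\exp\Big(-\frac\Delta{640\gamma R^2}\Big).$$

Outside these failure events, Lemma 3 gives $h\le h(0)+\Delta/4$ along the polygonal path, up to the end of the $K_2$-th curvature step if there is one. By Lemma 2, the guaranteed decreases sum to at most $3\Delta/2+\Delta/4<2\Delta$. Hence there are fewer than $K_1$ gradient steps and fewer than $K_2$ curvature steps. The termination argument is unchanged. Finally, (3) gives $K_1=O(K_2)$. ∎

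**Theorem 5.** *Assume (3). A randomized algorithm that succeeds with probability $1/2$ on every instance needs $\Omega(\Delta L_2^2\gamma^{-3})$ Hessian queries. In the stochastic model it needs $\Omega(\Delta L_2^2\gamma^{-3}(1+\sigma^2/\gamma^2))$ queries. Each bound holds in a dimension polynomial in that bound.*

*Proof.* Use the randomly rotated function of Section 5 with the scaling (7), but take $n=2$. Let $s(x)$ be the least $s$ for which $x$ is $\mathcal K_s$-confined. For $q\in(0,1]$, the oracle draws $\xi\sim\mathrm{Bernoulli}(q)$ and returns the value and first two derivatives at $x$ of
$$F[\mathcal K_s]+\frac\xi q\big(F-F[\mathcal K_s]\big),\qquad\text{with }s=s(x)\text{ held fixed}.$$
This oracle is unbiased, and it is exact when $q=1$.

If $\|x\|>5\rho$, the difference $F-F[\mathcal K_s]$ vanishes near $x$. Otherwise, replacing quiet ports by zero does not change $E$ near $x$. By (9) in Appendix B, the gradient and Hessian of the difference then have norm at most $C\eta$. After scaling, the two variances are at most $C\gamma^2R^2(1-q)/q$ and $C\gamma^2(1-q)/q$. So $q=\min(1,C\gamma^2/\sigma^2)$ is admissible.

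Suppose the algorithm makes at most $MI/(4q)$ queries. With probability at least $3/4$, at most $MI$ coins equal one. Fix such a coin sequence. Let $s_j$ be the number of ones before query $j$, again counting the output as a query.

In a surrogate run, compute $s(x)$ at query $j$ as though the ports outside $\mathcal K_{s_j}$ were zero, and replace $F$ by $F[\mathcal K_{s_j+1}]$. This answer involves only ports of $\mathcal K_{s_j+\xi_j}$. By Lemma 6(i), it equals the real answer whenever the query is $\mathcal K_{s_j}$-confined.

Every port outside $\mathcal K_{s_j}$ falls under Case A in the proof of Theorem 3, where all the $V_j$ may be known. For polynomially large $D$, all queries are therefore confined with probability at least $7/8$. By Lemma 5, the overall success probability is at most $1/4+1/8<1/2$. Taking $q=1$ gives the bound for exact Hessians. ∎

*Proof of Theorem 1.* The lower bounds are Theorems 3 and 5. If $\epsilon_2>\epsilon_1/R$, the upper bounds follow from Proposition 1. Otherwise (3) implies (4) and $K_1+K_2=O(\Delta L_2^2\gamma^{-3})$, so Theorems 2 and 4 apply. For (b), each iteration of NCG-C needs just one Hessian query. ∎

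### 6.3 Some detailed comparison

**With NCG-A and NCG-B.** Fix $L_1,L_2,\Delta,R$. For $\epsilon_1/R\le\epsilon_2\le\sqrt{L_2\epsilon_1}$, Theorem 3 shows that the worst-case rate of NCG-B is optimal up to logarithms, even with bounded sublevel sets. For smaller $\epsilon_2$, NCG-C improves the rate $\epsilon_2^{-7/2}$ by a factor of order $(\epsilon_1/(R\epsilon_2))^{7/2}$.

**With SNCG.** The stochastic algorithm of Liu and Yang (2017) assumes that every sampled function is smooth. Theorem 4 applies to that setting as a bound on the number of samples. Theorem 5 concerns the larger bounded-variance class, and we do not claim it for smooth sampled functions.

**The first condition in (3).** The global minimizer lies in the ball, within distance $R$ of its boundary. Since $f\ge f(0)+\Delta$ on the boundary, necessarily $\Delta\le L_1R^2/2$. Also, adding the Taylor expansions at $\pm Rv$ for a unit vector $v$ gives
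$$R^2v^\top\nabla^2f(0)v\ge2\Delta-L_2R^3/3.$$
So $f$ is strongly convex on the ball whenever $\Delta>2L_2R^3/3$.

**The threshold $\gamma=0$.** Theorem 2 works for every $\epsilon_2>-\epsilon_1/R$ in (4), and this threshold cannot be lowered uniformly in $L_1,L_2$. For $d\ge2$, take a smooth radial function that vanishes up to a radius $R'<R$ and then rises steeply. Its Hessian is zero inside radius $R'$. Outside, it has the eigenvalue $\|\nabla f(x)\|/\|x\|$. No $(\epsilon_1,\epsilon_2)$-point exists when $\epsilon_2<-\epsilon_1/R'$, and $R'$ can be arbitrarily close to $R$.

### 6.4 Application to strict-saddle functions

The usual strict-saddle condition requires a quantitatively negative eigenvalue at every point that has a small gradient and is far from all local minimizers. Running times then depend polynomially on the inverse of that eigenvalue gap. With a bounded sublevel set, no negative gap is needed.

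**Corollary 2.** *Let Assumptions 1 and 2 hold and let $0<\theta\le\Delta/R$. Suppose that every point satisfies at least one of the following:*

- *$\|\nabla f(x)\|\ge\theta$;*
- *$\lambda_{\min}(\nabla^2f(x))\le\theta/(2R)$;*
- *$x$ is within distance $\zeta$ of a local minimizer.*

*Then NCG-C finds a point of the third kind with high probability. For fixed $L_1,L_2,\Delta,R$, it uses $\widetilde O(\theta^{-7/2})$ Hessian-vector queries.*

*Proof.* Apply Theorem 2 with $\epsilon_1=\theta$ and $\epsilon_2=-\theta/(2R)$. The output violates the first two alternatives. ∎

**Remark:** The threshold in the second alternative is positive, so this alternative covers points with arbitrarily weak negative curvature as well as flat points. Without some landscape condition, our output need not be near a local minimizer of $f$ itself. For example, it may lie beside an inflection point.

## 7. Conclusions

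On a sublevel set of radius $R$, a gradient tolerance $\epsilon_1$ is worth a curvature tolerance $\epsilon_1/R$. Noisy eigenvalue computations can therefore deliver the exact condition $\nabla^2f(x)\succeq0$, and a shifted NCG method does so at the optimal rate, up to logarithms, in three oracle models. The logarithmic factors and the complexity in small dimension are not determined here.

## Appendix A. Proof of Lemma 3

For (i), we have $\|u-\nabla h(x)\|\le\|u\|/4$ and $\nabla^2h\preceq L_1\mathrm{Id}$. Hence
$$h(x-\tau u/L_1)-h(x)\le\Big(-\frac{3\tau}4+\frac{\tau^2}2\Big)\frac{\|u\|^2}{L_1}\le-\frac{\tau\gamma^2R^2}{64L_1}.$$

For (ii), we have $v^\top\nabla^2h(x)v\le-3\gamma/16$, and $\nabla^2h$ is $L_2$-Lipschitz. The quadratic Taylor term and the remainder sum to at most
$$-\tau^2\alpha^2\Big(\frac{3\gamma}{32}-\frac{L_2\alpha}6\Big)=-\frac{5\tau^2\gamma^3}{1536L_2^2}\le-\frac{\tau^2\gamma^3}{320L_2^2}.\qquad∎$$

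## Appendix B. Proof of Lemma 4

Regard each summand of $B_m/r^2$, $S_m/r^2$ or $Z/r^2$ as a function of its ports. Its second and third derivatives are bounded by an absolute constant. This includes $\Psi(\|c\|)$ and $W(\|c\|)$, which vanish near the origin and are respectively constant and quadratic for $\|c\|\ge3$.

In each sum, a port occurs in at most two summands. Let $v$ be a unit vector in port space and let $v_a$ be its restriction to the ports of summand $a$. Then $\sum_a\|v_a\|^k\le2$ for $k=2,3$. Converting to the orthonormal coordinates $rb,rc$, we obtain for $G\in\{B_m,S_m,Z\}$
$$G(0)=0,\qquad\nabla G(0)=0,\qquad\|\nabla^2G\|\le C,\qquad\|\nabla^3G\|\le C/r.\tag{8}$$
In particular, $|G|\le C\|z\|^2$ and $\|\nabla G\|\le C\|z\|$.

On the ball $\|x\|\le6\rho$, at most $36\rho^2$ indices satisfy $|y_m|\ge1$. All other summands of the sum over $m$ in $P$ vanish near $x$. The functions $p$ and $\sum_ma_m\psi(y_m)$ are separable, vanish to first order at zero, and have bounded second and third derivatives on this ball. The product rule gives, on the ball,
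$$\|\nabla^kE\|\le C_\rho\ \ (0\le k\le3),\qquad\|\nabla^kP\|,\|\nabla^kZ\|\le C_\rho\ \ (0\le k\le2),\qquad\|\nabla^3P\|,\|\nabla^3Z\|\le C_\rho\sqrt I,\tag{9}$$
where $C_\rho$ depends only on $\rho$. Replacing ports by zero amounts to composing with an orthogonal projection, so (9) also holds for the truncated functions.

The cutoff vanishes for $\|x\|\ge5\rho$. Also $Q\ge0$, $\|\nabla^2Q\|\le8n^2$ and $\eta\le1$. The last term of (6) is nonnegative, has bounded second and third derivatives, and tends to infinity with $\|x\|$. These facts give the bounds involving $C_*$, and then the existence of $R_*$. ∎

## Appendix C. Proof of Lemma 5

Let $x$ be an $(\eta/4,\eta/2)$-point. The constants are fixed in the order $\kappa_1$ (Step 3), $\rho$ (Step 4), $\kappa_2$ (Step 1) and $\kappa_3$ (Step 2). Each depends only on those before it.

**Step 1: the cutoff is inactive.** The terms $\|x\|^2$ and $Q$ have nonnegative radial derivatives. For $\|x\|\ge3\rho$, the last term of (6) has radial derivative at least $3\kappa_2/\rho$. By (9), the gradient of the first term is bounded in terms of $\kappa_1$ and $\rho$. Choose $\kappa_2$ so large that $\|\nabla F\|\ge1$ in this region.

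Thus $\|x\|<3\rho$, and the cutoff equals one near $x$. The last term of (6) has gradient $\nu x$ and Hessian $\nu\,\mathrm{Id}+\nu'xx^\top$, for some $\nu\ge0$ and $\nu'\in\mathbb R$. For $m\le M+1$,
$$\partial_{y_m}F=(p-a_m)\psi'(y_m)+(\eta+\nu)y_m-\eta\,\partial_{y_m}P.\tag{10}$$
For $m>M+1$, the derivative is $(\eta+\nu)y_m$.

**Step 2: few levels are open.** Let $\mathcal O=\{m\le M+1:|y_m|\ge1\}$. For $m\in\mathcal O$ we have $|\psi'(y_m)|\ge1/2$. Multiply (10) by the sign of $y_m$ and use (9). This gives a constant $C_1$, depending only on $\rho$, such that
$$p-a_m\le C_1\eta,\qquad\text{and}\qquad|p-a_m|\le C_1\eta\ \text{ if }\nu=0.\tag{11}$$
Choose $\kappa_3>2C_1$, so that $C_1\eta<1/(2M)$.

Since $a_m\le32$, we have $p\le33$ whenever $\mathcal O$ is nonempty. Moreover, $\psi(t)\ge t^2/16$ for $|t|\ge1$. In every case,
$$|\mathcal O|\le\sum_{m\in\mathcal O}y_m^2\le528.$$

**Step 3: $z$ is bounded.** The functions $\Psi,\Phi$ are bounded, and $B_m,S_m$ depend only on the ports of level $m$. So (8) gives an absolute constant $C_0\ge1$ with
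$$\langle\nabla_zP,z\rangle\le C_0r^2\sum_{m\in\mathcal O,\ m\le M}\ \sum_{i=1}^{2I}\big(\|b^{m,i}\|^2+\|c^{m,i}\|^2\big).$$
Since $tW'(t)\ge(t^2-9)_+$, each stage satisfies
$$\|b\|^2+\|c\|^2\le2\|b-c\|^2+3\|c\|^2\le3\big(\|b-c\|^2+\|c\|W'(\|c\|)+9\big).$$
For a column $k$, we have $r(c_l-b_l)=n^{-1/2}\sum_{j\le n}(z_{j+2n,k}-z_{j,k})$. Each difference spans $2n$ links, so Cauchy–Schwarz gives
$$r^2\sum_{m,i}\|b^{m,i}-c^{m,i}\|^2\le2Q=\langle\nabla Q,z\rangle.$$
Also $\langle\nabla Z,z\rangle=r^2\sum_{m,i}\|c^{m,i}\|W'(\|c^{m,i}\|)$.

Take $\kappa_1=3C_0$. Using $r^2I=1$, we obtain
$$\frac\eta4\|z\|\ge\langle\nabla_zF,z\rangle\ge\eta\big(\|z\|^2-18\kappa_1|\mathcal O|\big).$$
Therefore $\|z\|$ is bounded in terms of $\kappa_1$ alone.

**Step 4: $y$ is bounded.** Let
$$\mathcal J=\big(\{1\}\cup\mathcal O\cup(\mathcal O+1)\big)\cap\{1,\dots,M+1\}.$$
Near $x$, the function $P$ does not depend on any $y_m$ with $m\notin\mathcal J$. Call $m\notin\mathcal J$ *exceptional* if $m\le M+1$ and
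$$(a_m-p)|\psi'(y_m)|>(\eta+\nu)|y_m|/2.$$
For such an index, $a_m>p$ and $1/2<|y_m|<1$. In this range $|t|\psi''(t)\ge6|\psi'(t)|$. Hence $(a_m-p)\psi''(y_m)>3(\eta+\nu)$.

On the span of the exceptional coordinates, $\nabla^2F$ is therefore a diagonal matrix with entries below $-2\eta$, plus the restriction of $\nabla p\nabla p^\top+\nu'xx^\top$. If there were three exceptional indices, this span would contain a unit vector orthogonal to both $\nabla p$ and $x$. Its curvature would be below $-2\eta$, a contradiction. So there are at most two.

Every other $m\notin\mathcal J$ satisfies $|\partial_{y_m}F|\ge\eta|y_m|/2$. These coordinates together have norm at most $1/2$. Consequently
$$\|y\|^2\le528+529+2+\tfrac14,\qquad\#\{m:|y_m|>\tfrac12\}\le2|\mathcal O|+3.\tag{12}$$
Choose $\rho$ so that this bound and that of Step 3 imply $\|x\|<2\rho$. Then the last term of (6) vanishes near $x$, and $\nu=\nu'=0$.

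**Step 5: locating the token.** The numbers $a_m$ are $1/M$ apart, so (11) now gives $|\mathcal O|\le1$. Suppose, for a contradiction, that $|y_{M+1}|<2$.

If some $m\le M$ has $|y_m|\ge2$, fix that $m$. Then $p<a_{m+1}$ by (11), and $|y_{m+1}|<1$.

If there is no such index, put $m=0$. By (12), $p\le5\psi(2)<26<a_1$.

In both cases,
$$p<a_{m+1},\qquad|y_{m+1}|<2.\tag{13}$$

**Step 6: if $m\ge1$, every stage of level $m$ is on.** Suppose that $i$ is the first index with $o^{m,i}<1$. Dropping superscripts, we have $\|c\|<2$ and $|b_n|<2$. Let $l$ be the first index with $|b_l|<2$. The factor multiplying $\Phi(b_l)$ in $B_m$, namely $o^{m,i-1}$ or $\Psi(b_{l-1})$, is at least one.

Let $v$ be the unit vector with entry $(3n)^{-1/2}$ in column $k(m,i,l)$ of every $z_j$, and zero elsewhere. Along $v$, only the ports $b_l$ and $c_l$ change, each at rate $1/(r\sqrt3)$. The functions $E$ and $Q$ are constant along this line, and $Z$ is locally constant along it.

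The term containing $\Phi(b_l)$ contributes at least $r^2\cdot6/(3r^2)=2$ to $v^\top\nabla^2B_mv$. Every other varying term of $B_m$ or $S_m$ is a fixed nonnegative multiple of $\Psi(b_l)$ or $\Psi(\|c\|)$. Both are convex near $x$. Since $\Psi(y_m)\ge1$,
$$v^\top\nabla^2F(x)v\le\eta(1-2)=-\eta,$$
a contradiction. Thus every $o^{m,i}\ge1$, and $S_m\ge r^2I=1$.

**Step 7: the token cannot stay.** Let $\vartheta$ be the coefficient of $\Phi(y_{m+1})$ in $P$. It equals $1$ if $m=0$ and $\Psi(y_m)S_m$ otherwise, so $\vartheta\ge1$.

Write $t=y_{m+1}$. The only other possible occurrence of $t$ in $P$ is a nonnegative multiple of $\Psi(t)$. By (10) and (13),
$$t\,\partial_{y_{m+1}}F\le\eta(1-6\vartheta)t^2\le-5\eta t^2.$$
Hence $|t|\le1/20$. Both $\psi$ and $\Psi$ vanish near such a $t$, so
$$\partial^2_{y_{m+1}}F=\eta(1-6\vartheta)\le-5\eta.$$
This contradicts $\lambda_{\min}(\nabla^2F(x))\ge-\eta/2$. ∎

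## Appendix D. Proof of Lemma 6

If $\|x\|>5\rho$, the cutoff vanishes near $x$ and there is nothing to prove. Otherwise, call a port *removed* if it lies outside $\mathcal K_{s+1}$ in part (i), or outside $\mathcal K_{s,t+1}$ in part (ii).

Expand $N$ as a sum of products. It suffices to show that every product involving a removed port has a factor $\psi$, $\Psi$ or $W$ evaluated at quiet ports. Such a factor vanishes near $x$, both before and after truncation.

This is immediate when the removed port itself occurs inside one of these three functions. Here we use that each vector $c^{m,i}$ is removed as a whole, and has norm less than $1/2$ when its entries are quiet. The port $y_1$ is never removed. The remaining occurrences are inside $\Phi$:

- $\Phi(y_{m'})$ is multiplied by $S_{m'-1}$. If $y_{m'}$ is removed, all ports of the stages $(m'-1,i')$ with $i'>I$ are quiet.
- For $l\ge2$, $\Phi(b_l^{m',i'})$ is multiplied by $\Psi(b_{l-1}^{m',i'})$. If the first port is removed, the second is quiet.
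- $\Phi(b_1^{m',1})$ is multiplied by $\Psi(y_{m'})$. If the first port is removed, $y_{m'}$ is quiet.
- For $i'\ge2$, $\Phi(b_1^{m',i'})$ is multiplied by $o^{m',i'-1}$. If the first port is removed, then $c^{m',i'-1}$ and $b_n^{m',i'-1}$ are quiet. In part (ii), this uses $t<n$. ∎

## Appendix E. Proof of Lemma 7

Put $\omega_0=\omega$ and $\omega_j=V_j\omega_{j-1}$. Add the request $V_\tau\omega_{\tau-1}$ to round $\tau$. This only gives the procedure more information, and each matrix still receives at most $\Lambda$ requests.

Let $\mathcal F_\tau$ be the transcript after round $\tau$, where $\mathcal F_0$ consists of the first phase and $\omega$. Thus $\omega_\tau$ is $\mathcal F_\tau$-measurable. Let $\Pi_j^\tau$ be the orthogonal projector onto the span of the inputs of requests to $V_j$ and the outputs of requests to $V_j^\top$ made so far. Then $V_j\Pi_j^\tau$ is known.

Given $\mathcal F_\tau$, the matrices $V_j$ are independent. Each is a uniformly random isometry from $\ker\Pi_j^\tau$ onto the orthogonal complement of the range of $V_j\Pi_j^\tau$. This follows from Haar invariance by induction on the requests, since each request is determined by the past and reveals at most one further column or row of a single matrix, in suitable bases.

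For a fixed unit vector $u$, the vector $V_j(u-\Pi_j^\tau u)$ therefore has conditional mean zero and covariance at most $(2/D)\,\mathrm{Id}$. So if a matrix $A$ and a unit vector $u$ are jointly independent of $V_j$ given $\mathcal F_\tau$, then
$$\mathbb E\|AV_ju\|^2\le\mathbb E\|AV_j\Pi_j^\tau u\|^2+\frac2D\,\mathbb E\|A\|_F^2.\tag{14}$$

Let $\varepsilon_\tau=\mathbb E\|\Pi_{\tau+1}^\tau\omega_\tau\|^2$ for $0\le\tau\le t$. Since $\Pi_1^0$ is independent of $\omega$, we have $\varepsilon_0\le2\Lambda/D$.

For $\tau\ge1$, the requests of round $\tau$ are determined by $\mathcal F_{\tau-1}$. Hence $\Pi_{\tau+1}^\tau$ is determined by $\mathcal F_{\tau-1}$ and $V_{\tau+1}$, and is conditionally independent of $V_\tau$. Apply (14) at time $\tau-1$ with $j=\tau$, $A=\Pi_{\tau+1}^\tau$ and $u=\omega_{\tau-1}$. This gives $\varepsilon_\tau\le\varepsilon_{\tau-1}+2\Lambda/D$. Therefore $\varepsilon_t\le2J\Lambda/D$.

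For $j>t$, let $\beta_j$ be the supremum of $\mathbb E\langle w,\omega_j\rangle^2$ over all $\mathcal F_t$-measurable $w$ with $\|w\|\le1$. Applying (14) at time $t$ with $A=w^\top$ gives $\beta_{t+1}\le\varepsilon_t+2/D$.

For $j\ge t+2$, the vector $\omega_{j-1}$ is independent of $V_j$ given $\mathcal F_t$. The vector $(V_j\Pi_j^t)^\top w$ is $\mathcal F_t$-measurable and has norm at most one. So (14) gives $\beta_j\le\beta_{j-1}+2/D$. Altogether,
$$\beta_j\le\frac{2J\Lambda}D+\frac{2J}D\le\frac{4J\Lambda}D.\qquad∎$$
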